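# A Stretched-Exponential Lower Bound for Agnostic Learning of Matrix Product States with Local Single-Copy Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cedillo Vayson de Pradenne and Cotler showed that polynomially many copies of an arbitrary state suffice to find a matrix product state of prescribed bond dimension with nearly optimal fidelity. They raised the problem of achieving this with local measurements on individual copies. We prove that polynomially many copies are then not enough. For $n$ qubits, bond dimension three, and any fixed additive error below $1/4$, a learner applying separable measurements to one copy at a time needs $\exp(\Omega((n/\log n)^{1/5}))$ copies. This covers all adaptive single-qubit measurements. The hard states are explicit, and the learner may use unlimited computation and output any state. For bond dimension $n^3$, we prove a bound of $\exp(\Omega((n/\ell)^{1/3}))$ against single-copy learners that jointly measure disjoint groups of up to $\ell\le n^{1/7}$ qubits, chosen adaptively anywhere on the chain. In both constructions, a signed mixture of bit flips hides the coherence between two branches from local measurements while leaving a constant contribution to the fidelity.

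## 1 Introduction

Matrix product states (MPSs) describe many one-dimensional quantum systems with few parameters. Under suitable structural assumptions, they can also be reconstructed from simple measurements on a few neighboring sites [CPF+10]. A state prepared in a laboratory rarely satisfies such assumptions exactly. Agnostic learning removes them: given copies of an arbitrary density operator $\rho$, the learner must find a state whose score $\langle\psi|\rho|\psi\rangle$ is nearly as large as that of the best bond-$D$ MPS.

Bakshi et al. solved this problem with an output of larger bond dimension [BBK+25]. Cedillo Vayson de Pradenne and Cotler then gave a proper learner, whose output has bond dimension $D$ [CC26]. It uses $\mathrm{poly}(n,D,1/\varepsilon)$ copies on $n$ qubits, and runs in polynomial time for fixed $D$ and error $\varepsilon$. Its measurements, however, project onto subspaces that are entangled across the whole chain. Section 3 of [CC26] proposes replacing them with local measurements on individual copies.

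We show that any such replacement costs at least stretched-exponentially many copies, already at bond dimension three and constant error. We construct two states $\rho_+$ and $\rho_-$, each having score almost $1/2$ against some bond-three MPS. No vector scores noticeably more than $1/4$ on both, so a successful learner must tell them apart. Separable measurements need $\exp(\Omega((n/\log n)^{1/5}))$ copies to do so.

The two relevant MPSs are superpositions of an all-zero branch and a second branch, and they differ only in the relative sign. For pure states, adaptive single-qubit measurements can read this sign. Our noise consists of components with some flipped bits, most of which carry the opposite sign. A learner must therefore read the sign and check for flips *on the same copy*. We design the second branch so that a local search for flips also reveals which branch is present, and thereby destroys the sign. Polynomial interpolation over the flip rate turns this conflict into an almost exact cancellation.

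The bond-three example could be attacked by joint measurements on two qubits. Our second construction withstands much larger joint measurements. It uses bond dimension $n^3$ and remains hard when disjoint groups of up to $n^{1/7}$ qubits are measured jointly, with no geometric restriction on the groups.

The proofs use Špalek's dual polynomial for the OR function [Spa08], a measurement basis from the certification algorithm of Gupta, He, and O'Donnell [GHO25], and the viewpoint of quantum data hiding [TDL01, MWW09]. The main new ingredients are two inequalities that quantify the conflict between detecting flips and preserving coherence. Appendix A compares our results with earlier work.

## 2 Results

### 2.1 Problem formulation and main results

Let $\mathsf{MPS}_D$ be the set of unit vectors on a chain of qubits whose Schmidt rank is at most $D$ across every cut between a prefix and a suffix. Write
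$$
\mathsf{OPT}_D(\rho):=\max_{\psi\in\mathsf{MPS}_D}\langle\psi|\rho|\psi\rangle .
$$
We consider two classes of measurements on one copy.

- **Separable measurements, $\mathsf{Sep}$.** Every POVM element is a nonnegative combination of projectors onto product vectors. This class contains every measurement built from single-qubit operations and classical communication, in any order and with any number of rounds.
- **$\ell$-local measurements, $\mathsf{Loc}_\ell$.** In each round, choose at most $\ell$ unmeasured qubits anywhere on the chain, apply any POVM to them, and discard them. The group and the POVM may depend on earlier outcomes and on private randomness.

In $\mathsf{Loc}_\ell$, each qubit belongs to only one group. Some such restriction is necessary, since repeated two-qubit operations are universal.

For either class $\mathsf M$, an *$\mathsf M$-learner* measures copies one at a time, choosing each measurement from $\mathsf M$ in light of all previous outcomes. Its classical computation is unlimited, and it may output any unit vector $\widehat\psi$. It *learns $\mathsf{MPS}_D$ with error $\varepsilon$* if, for every $\rho$, with probability at least $2/3$,
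$$
\langle\widehat\psi|\rho|\widehat\psi\rangle\ge\mathsf{OPT}_D(\rho)-\varepsilon .
$$
Lower bounds in this model apply to both proper and improper learning.

**Theorem 2.1 (Bond dimension three).** *For every $\varepsilon\in(0,1/4)$ there is $c>0$ such that, for all sufficiently large $n$, every $\mathsf{Sep}$-learner that learns $\mathsf{MPS}_3$ on $n$ qubits with error $\varepsilon$ uses at least*
$$
\exp\!\big(c\,(n/\log n)^{1/5}\big)
$$
*copies.*

**Theorem 2.2 (Measurements on groups of qubits).** *For every $\varepsilon\in(0,1/4)$ there is $c>0$ such that, for all sufficiently large $n$ and all $1\le\ell\le n^{1/7}$, every $\mathsf{Loc}_\ell$-learner that learns $\mathsf{MPS}_{n^3}$ on $n$ qubits with error $\varepsilon$ uses at least*
$$
\exp\!\big(c\,(n/\ell)^{1/3}\big)
$$
*copies. The bound for $\ell=1$ also holds for $\mathsf{Sep}$-learners.*

With unrestricted measurements, both problems need only polynomially many copies [CC26].

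### 2.2 From hidden coherence to a lower bound

For an operator $Y$, not necessarily Hermitian, define
$$
\|Y\|_{\mathsf M}:=\sup_{\{E_a\}\in\mathsf M}\ \sum_a|\operatorname{tr}(E_aY)| .
$$
We write $\|Y\|_1$ and $\|Y\|_\infty$ for the trace and operator norms. An operator $X$ on $m$ qubits is a *$(D,\eta,\nu)$-hidden coherence for $\mathsf M$* if, for some $\beta\in\mathsf{MPS}_D$,
$$
\|X\|_1=1,\qquad \langle\beta|X|0^m\rangle\ge\tfrac12-\eta,\qquad \|X\|_{\mathsf M}\le\nu. \tag{2.1}
$$
Placing $\pm X$ in the off-diagonal block of a density operator gives a hard pair of inputs.

**Proposition 2.3 (Hard pairs).** *Suppose there is a $(D,\eta,\nu)$-hidden coherence for $\mathsf M$ on fewer than $n$ qubits. Then there are $n$-qubit density operators $\rho_\pm$ and states $\psi_\pm\in\mathsf{MPS}_{D+1}$ with*
$$
\langle\psi_\pm|\rho_\pm|\psi_\pm\rangle\ge\tfrac12-\eta,\qquad
\Big\|\frac{\rho_++\rho_-}{2}\Big\|_\infty\le\frac{1+\nu}{4},\qquad
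\|\rho_+-\rho_-\|_{\mathsf M}\le4\nu. \tag{2.2}
$$
*If $\varepsilon+\eta+\nu/4<1/4$, every $\mathsf M$-learner for $\mathsf{MPS}_{D+1}$ with error $\varepsilon$ uses at least $1/(6\nu)$ copies.*

We obtain $X$ from an analytic family of operators $G(\zeta)$. For real $\zeta\ge0$, the operator $G(\zeta)$ describes the coherence $|\beta\rangle\langle0^m|$ after about $\zeta$ random flips, and its error-free part has weight $e^{-\zeta}$. We will show that $\|G(\zeta)\|_{\mathsf M}$ grows only slowly on a large complex disk, even where $|e^{-\zeta}|$ is enormous. The next lemma then cancels the locally visible part and retains the error-free part.

**Lemma 2.4 (Interpolation).** *For every $\eta\in(0,1/2)$ there is $c_\eta\in(0,1)$ such that, for all sufficiently large $R$, there are a finite set $Z\subset[0,R/2]$ and real weights $(\mu_\zeta)_{\zeta\in Z}$ with*
$$
\sum_{\zeta\in Z}|\mu_\zeta|=1,\qquad \sum_{\zeta\in Z}\mu_\zeta e^{-\zeta}\ge\tfrac12-\eta .
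$$
*Moreover, for every entire matrix-valued function $G$ and every seminorm,*
$$
\Big\|\sum_{\zeta\in Z}\mu_\zeta G(\zeta)\Big\|\le e^{-c_\eta\sqrt R}\max_{|\zeta|=R}\|G(\zeta)\|. \tag{2.3}
$$

Appendix B proves both statements.

### 2.3 Hiding coherence at constant bond dimension

On a block of $k$ qubits, let $e_i$ be the string with a single $1$ in position $i$, and set
$$
|\phi\rangle:=\sqrt{1-p}\,|0^k\rangle+\sqrt p\,|1^k\rangle,\qquad
K:=|\phi\rangle\langle0^k|,\qquad
W:=\frac1k\sum_{i=1}^k|e_i\rangle\langle e_i|. \tag{2.4}
$$
For $k\ge2$, the operators $K$ and $W$ act on orthogonal subspaces, so $\|K+\tau W\|_1=1+|\tau|$. To a separable measurement, a small multiple of $W$ instead behaves almost like the same multiple of $K$.

**Lemma 2.5 (One block).** *Let $0<p<1$ and $k\ge p^{-1}\ln(16/p)$. For every complex $\tau$ with $|\tau|\le p^2/100$, there is $\omega\succeq0$ such that*
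$$
|\langle a|K+\tau W|a\rangle|\le\langle a|\omega|a\rangle\quad\text{for all product vectors }a,
\qquad
\operatorname{tr}\omega\le1+\operatorname{Re}\tau+4p|\tau| .
$$

The reason is the arithmetic–geometric mean inequality. A product vector with comparable amplitudes on $0^k$ and $1^k$ must have substantial average weight on the strings $e_i$. If it has very little amplitude on $1^k$, it already loses some of the coherence in $K$.

The inequality holds for each product vector separately, so it multiplies across blocks regardless of adaptivity. Taking $\beta$ to be a tensor power of $\phi$ gives the following result, proved in Appendix C.

**Theorem 2.6.** *For every $\eta\in(0,1/4)$ there is $c>0$ such that, for all sufficiently large $n$, there is an explicit $(2,\eta,\nu)$-hidden coherence for $\mathsf{Sep}$ on fewer than $n$ qubits, with $\nu=\exp(-c(n/\log n)^{1/5})$.*

### 2.4 Extension to measurements on groups of qubits

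In (2.4), the parity of two qubits in a block can detect a flip without distinguishing $0^k$ from $1^k$. To defeat such checks, we replace the repetition blocks by a superposition of sparse strings,
$$
|\beta\rangle\propto\sum_{x\in\{0,1\}^m}\sigma(x)\,p^{|x|/2}|x\rangle ,
$$
where $\sigma$ is a random MPS. Within a small group, a flipped bit now resembles an ordinary excitation of $\beta$. The random coefficients prevent different strings $x$ from interfering constructively in any local outcome. This reduces the analysis to an inequality for one group. Appendix D proves the following result.

**Theorem 2.7.** *For every $\eta\in(0,1/4)$ there is $c>0$ such that, for all sufficiently large $n$ and all $1\le\ell\le n^{1/7}$, there is an $(n^3-1,\eta,\nu)$-hidden coherence for $\mathsf{Loc}_\ell$ on $n-1$ qubits, with $\nu=\exp(-c(n/\ell)^{1/3})$. For $\ell=1$, it is also hidden for $\mathsf{Sep}$.*

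Theorems 2.1 and 2.2 follow by applying Proposition 2.3 to Theorems 2.6 and 2.7 with $\eta=(1/4-\varepsilon)/2$.

### 2.5 Further consequences

The obstruction also applies to estimating the optimal score, which takes polynomially many copies in [CC26]. It persists under any constant amount of noise.

**Corollary 2.8.** *Take $D$ and $\mathsf M$ as in Theorem 2.1 or Theorem 2.2, and fix $\eta\in(0,1/8)$ and $\gamma\in(0,1)$. The corresponding lower bound holds, with a different $c>0$, for each of the following tasks at success probability $2/3$.*

1. *Deciding whether $\mathsf{OPT}_D(\rho)\ge1/2-\eta$ or $\mathsf{OPT}_D(\rho)\le1/4+\eta$.*
2. *For a certain known $\psi\in\mathsf{MPS}_D$, deciding whether $\langle\psi|\rho|\psi\rangle\ge1/2-\eta$ or $\langle\psi|\rho|\psi\rangle\le2\eta$.*
3. *Learning $\mathsf{MPS}_D$ with error $\gamma^2/20$, under the promise $\langle0^n|\rho|0^n\rangle\ge1-\gamma$.*

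At bond dimension three, it does not help to settle for a constant fraction of the optimum, or to measure short intervals jointly.

**Corollary 2.9.**

1. *For every integer $t\ge1$ and every $\eta>0$ there is $c>0$ with the following property. For all sufficiently large $n$, there are $2^t$ states on $n$ qubits, each with $\mathsf{OPT}_3\ge2^{-t}-\eta$, such that every $\mathsf{Sep}$-learner given at most $\exp(c(n/\log n)^{1/5})$ copies of a uniformly random one has expected score at most $4^{-t}+\eta$.*
2. *Allow every POVM whose elements are nonnegative combinations of projectors onto vectors that factor over intervals of length at most $\ell$. The intervals may depend on the vector. Then Theorem 2.1 holds with $n$ replaced in the bound by $\lfloor n/\ell\rfloor$, whenever this number is sufficiently large.*

Both corollaries are proved in Appendix E.

## 3 Discussion

The polynomial copy complexity of [CC26] cannot be retained in the local single-copy models studied here. For separable measurements, this already holds with the local dimension, bond dimension, and accuracy all fixed, which is the regime in which the algorithm of [CC26] runs in polynomial time. Since a path is a tree, the same obstruction applies to learning bounded-degree tree tensor networks in general.

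Our hard inputs are mixed. The results say nothing about the realizable problem, in which $\rho$ is promised to be an MPS. They also leave open what can be done with joint measurements across copies, or with a quantum memory carried from site to site.

We do not claim that the exponents $1/5$ and $1/3$ are optimal. Our constructions do not cover $D\le2$. Finally, arbitrarily placed groups are handled only at polynomial bond dimension. It would be interesting to know whether, for each fixed $D$, groups of some fixed size and unrestricted position restore polynomial copy complexity.

# Appendices

## A Related work

Agnostic learners for MPSs and more general tensor networks appear in [BBK+25, CMS26, CC26]. They do not restrict the locality of measurements. The hardness result of [BBK+25] concerns running time at inverse-polynomial accuracy. Our bounds concern copies at constant accuracy.

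The closest work is on certifying a known pure state with local measurements [FL11, HPS24]. Gupta, He, and O'Donnell certify every pure state with adaptive single-qubit measurements, separating infidelity $\varepsilon/(2n)$ from infidelity $\varepsilon$ [GHO25]. They also prove an exponential lower bound for measurements with limited adaptivity, by hiding the cross terms in a superposition of exponentially many product states. A cat state serves as a hard target when measurements are restricted to Pauli axes [Sen26]. We also hide a cross term, but allow arbitrary bases and full adaptivity.

For Haar-typical targets, constant tolerance is achievable with few-qubit and single-qubit measurements [CLSW26, CLS26]. Without feedback within a copy, the optimal copy complexity for such targets is polynomial in $n$, with an exponent depending on the fidelity gap [CB26]. Corollary 2.8 shows that a bond-three MPS can be much harder than a typical state.

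The norms $\|\cdot\|_{\mathsf M}$ come from data hiding [TDL01, MWW09], and their multipartite versions are studied in [LW13]. Our hidden operator must in addition have a constant matrix element between MPSs.

The quadratically spaced nodes in Lemma 2.4 follow Špalek [Spa08] and Bun and Thaler [BT15]. Analytic continuation in a noise parameter is standard in population recovery [PSW17, DOS20]. Lemma D.2 combines the usual net argument for overlaps with product states [GFE09] with a permutation expansion of the kind used for random MPSs in [LDT25].

## B From Hidden Coherence to a Lower Bound

We write POVMs with discrete outcomes; for continuous outcomes, replace sums by integrals. Three properties of $\|\cdot\|_{\mathsf M}$ will be used.

First, $\|Y^\dagger\|_{\mathsf M}=\|Y\|_{\mathsf M}\le\|Y\|_1$. The inequality follows from a singular value decomposition and Cauchy–Schwarz.

Second, $\big\||\chi\rangle\langle\chi|\otimes Y\big\|_{\mathsf M}\le\|Y\|_{\mathsf M}$ for every single-qubit state $\chi$. Indeed, contracting a measurement with $\chi$ gives a measurement in the same class on the other qubits.

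Third, refining a POVM cannot decrease $\sum_a|\operatorname{tr}(E_aY)|$. We may therefore assume that separable POVM elements are $|a\rangle\langle a|$, with $a$ an unnormalized product vector. For $\mathsf{Loc}_\ell$, we may assume that every round has rank-one elements and that every qubit is eventually measured. By convexity, we may also fix the private randomness.

We need one result from the literature.

**Lemma B.1** ([GHO25, Corollary 7]). *For any two unit vectors $u,v$ on $m$ qubits, there is an orthonormal basis, measurable by adaptive single-qubit measurements, in which every amplitude of both vectors has modulus $2^{-m/2}$.*

This measurement belongs to both of our classes. Hence $\big\||u\rangle\langle v|\big\|_{\mathsf M}=1$.

**Proof of Proposition 2.3.** Let $X$ act on $m$ qubits. By appending qubits in the state $|0\rangle$, it suffices to treat $n=m+1$. Take a singular value decomposition $X=\sum_js_j|u_j\rangle\langle v_j|$, with $s_1$ largest and $\sum_js_j=1$. Define
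$$
|\chi_j^\pm\rangle:=\frac{|0\rangle|v_j\rangle\pm|1\rangle|u_j\rangle}{\sqrt2},\qquad
\rho_\pm:=\sum_js_j|\chi_j^\pm\rangle\langle\chi_j^\pm|,\qquad
|\psi_\pm\rangle:=\frac{|0\rangle|0^m\rangle\pm|1\rangle|\beta\rangle}{\sqrt2}.
$$
Schmidt rank is subadditive, so $\psi_\pm\in\mathsf{MPS}_{D+1}$. Since $|y+z|^2\ge4\operatorname{Re}(\bar yz)$,
$$
\langle\psi_\pm|\rho_\pm|\psi_\pm\rangle
=\frac14\sum_js_j\big|\langle0^m|v_j\rangle+\langle\beta|u_j\rangle\big|^2
\ge\operatorname{Re}\langle\beta|X|0^m\rangle\ge\tfrac12-\eta .
$$

The state $\bar\rho:=(\rho_++\rho_-)/2$ is block diagonal in the first qubit and has operator norm $s_1/2$. Lemma B.1 and the triangle inequality give
$$
\nu\ge\|X\|_{\mathsf M}\ge s_1-(1-s_1).
$$
Thus $\|\bar\rho\|_\infty\le(1+\nu)/4$.

Next,
$$
\rho_+-\rho_-=|1\rangle\langle0|\otimes X+|0\rangle\langle1|\otimes X^\dagger .
$$
The operator $|1\rangle\langle0|=(\sigma_x-i\sigma_y)/2$ is a combination of four pure-state projectors with coefficients of modulus $1/2$. The first two properties above therefore give $\|\rho_+-\rho_-\|_{\mathsf M}\le4\nu$. This proves (2.2).

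Now suppose $\varepsilon+\eta+\nu/4<1/4$. A successful output for either input has score greater than $(1+\nu)/4$ on that input. No vector has this property for both inputs, because its average score is at most $\|\bar\rho\|_\infty$. The two output distributions of a learner must therefore have total variation distance at least $1/3$.

Conditioned on any common history, the outcomes for the next copy have total variation distance at most $2\nu$. Coupling the two runs copy by copy bounds their distance after $N$ copies by $2N\nu$. Hence $N\ge1/(6\nu)$. ∎

**Proof of Lemma 2.4.** Let $L\ge3$ be a constant depending on $\eta$, and put
$$
J:=\Big\lfloor\frac{\sqrt{R/2}}{L}\Big\rfloor,\qquad
Z:=\{0,L\}\cup\{L^2j^2:1\le j\le J\}.
$$
For large $R$, these are $J+2$ distinct points of $[0,R/2]$. Set
$$
d_\zeta:=\prod_{\zeta'\in Z\setminus\{\zeta\}}(\zeta'-\zeta)^{-1},\qquad
\mu_\zeta:=\frac{d_\zeta}{\sum_{\zeta'\in Z}|d_{\zeta'}|}.
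$$
Up to a common factor, these are the divided-difference weights on $Z$. They annihilate every polynomial of degree at most $J$. Also $d_0>0$, and
$$
\frac{|d_L|}{d_0}=\prod_{j=1}^J\Big(1-\frac1{Lj^2}\Big)^{-1}\le\frac1{1-2/L},
$$
$$
\frac{|d_{L^2j^2}|}{d_0}=\frac1{Lj^2-1}\cdot\frac{2\,(J!)^2}{(J-j)!\,(J+j)!}\le\frac{2}{(L-1)j^2}.
$$
Every nonzero node is at least $L$, so
$$
\sum_\zeta\mu_\zeta e^{-\zeta}\ge\mu_0-e^{-L}
\ge\Big(1+\frac1{1-2/L}+\frac4{L-1}\Big)^{-1}-e^{-L}.
$$
Choose $L$ so that the right side is at least $1/2-\eta$.

Write $G(\zeta)=\sum_{j\ge0}G_j\zeta^j$ and $\Gamma:=\max_{|\zeta|=R}\|G(\zeta)\|$. Cauchy's formula gives $\|G_j\|\le\Gamma R^{-j}$. The terms with $j\le J$ cancel, and hence
$$
\Big\|\sum_\zeta\mu_\zeta G(\zeta)\Big\|\le\Gamma\sum_{j>J}2^{-j}=2^{-J}\Gamma .
$$
For large $R$, this proves (2.3) with $c_\eta=1/(4L)$. ∎

## C Bond Dimension Three

### C.1 One block

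**Proof of Lemma 2.5.** Put $|\phi_\tau\rangle:=|\phi\rangle+\tau|0^k\rangle$ and
$$
\omega:=\tfrac12|\phi_\tau\rangle\langle\phi_\tau|+\big(\tfrac12-|\tau|+2p|\tau|\big)|0^k\rangle\langle0^k|+|\tau|W .
$$
This operator is positive semidefinite, and
$$
\operatorname{tr}\omega=1+\sqrt{1-p}\,\operatorname{Re}\tau+\tfrac12|\tau|^2+2p|\tau|\le1+\operatorname{Re}\tau+4p|\tau| .
$$

By homogeneity and continuity, it suffices to consider $\langle a|=\bigotimes_i(\langle0|+z_i\langle1|)$. Define
$$
w:=\prod_iz_i,\qquad s:=\frac1k\sum_i|z_i|^2,\qquad
y:=\langle a|\phi_\tau\rangle=\sqrt{1-p}+\sqrt p\,w+\tau .
$$
Then
$$
|\langle a|K+\tau W|a\rangle|=|y+\tau(s-1)|\le|y|+|\tau|\,|s-1|,
$$
$$
\langle a|\omega|a\rangle=\tfrac12(1+|y|^2)+|\tau|(s-1)+2p|\tau| .
$$
Subtracting, we see that it is enough to prove
$$
\tfrac12(1-|y|)^2+2|\tau|\big(p-\max\{1-s,0\}\big)\ge0. \tag{C.1}
$$

If $|w|^2\ge p/16$, the arithmetic–geometric mean inequality gives
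$$
s\ge|w|^{2/k}\ge(p/16)^{1/k}\ge e^{-p}\ge1-p .
$$
Both terms of (C.1) are then nonnegative.

If $|w|^2<p/16$, then
$$
|y|\le1-\frac p2+\frac p4+\frac p{100}\le1-\frac p5 .
$$
The first term of (C.1) is at least $p^2/50\ge2|\tau|$, and the second is at least $-2|\tau|$. ∎

### C.2 The full chain

**Proof of Theorem 2.6.** Let $R$ be large, and take $c_\eta$, $Z$, and $\mu$ from Lemma 2.4. Set
$$
p:=\frac{c_\eta}{8\sqrt R},\qquad k:=\big\lceil p^{-1}\ln(16/p)\big\rceil,\qquad q:=\big\lceil100R/p^2\big\rceil .
$$
On $q$ consecutive blocks of $k$ qubits, define
$$
\beta:=\phi^{\otimes q}\in\mathsf{MPS}_2,\qquad
G(\zeta):=e^{-\zeta}\Big(K+\frac\zeta qW\Big)^{\otimes q},\qquad
X_0:=\sum_{\zeta\in Z}\mu_\zeta G(\zeta).
$$
For real $\zeta\ge0$, we have $\|G(\zeta)\|_1\le e^{-\zeta}(1+\zeta/q)^q\le1$. Since $W|0^k\rangle=0$, we also have $G(\zeta)|0^{qk}\rangle=e^{-\zeta}|\beta\rangle$. Therefore
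$$
\tfrac14\le\tfrac12-\eta\le\langle\beta|X_0|0^{qk}\rangle\le\|X_0\|_1\le1. \tag{C.2}
$$

For $|\zeta|=R$, Lemma 2.5 applies with $\tau=\zeta/q$. Multiplying its inequality over the blocks gives, for every product vector $a$,
$$
|\langle a|G(\zeta)|a\rangle|\le e^{-\operatorname{Re}\zeta}\langle a|\omega^{\otimes q}|a\rangle .
$$
Summing over a rank-one separable POVM yields
$$
\|G(\zeta)\|_{\mathsf{Sep}}\le e^{-\operatorname{Re}\zeta}(\operatorname{tr}\omega)^q\le e^{4pR}=e^{c_\eta\sqrt R/2}.
$$
By (2.3) and (C.2), the operator $X:=X_0/\|X_0\|_1$ satisfies (2.1) with $\nu=4e^{-c_\eta\sqrt R/2}$.

The number of qubits is $qk=O_\eta(R^{5/2}\log R)$. It is less than $n$ when $R$ is a sufficiently small constant multiple of $(n/\log n)^{2/5}$. ∎

## D Measurements on Groups of Qubits

We identify bit strings with subsets. Define
$$
M_\tau(0):=|0\rangle\langle0|+\tau|1\rangle\langle1|,\qquad M_\tau(1):=\sqrt p\,|1\rangle\langle0| .
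$$
For a set of qubits $g$ and $x\subseteq g$, put
$$
M^g_\tau(x):=\bigotimes_{i\in g}M_\tau(x_i)=p^{|x|/2}\sum_{S\subseteq g\setminus x}\tau^{|S|}\,|x\cup S\rangle\langle S|. \tag{D.1}
$$
Here $x$ records the excitations of the second branch and $S$ records the flips. For a function $f$ on subsets of $g$, we use the norm
$$
\|f\|_\star:=\Big(\sum_{|x|\le7}|f(x)|^2\Big)^{1/2}+\sum_{|x|\ge8}|f(x)| .
$$
Treating large subsets separately will keep the bond dimension polynomial in $\ell$.

### D.1 One group

**Lemma D.1.** *Let $|g|\le\ell$, $0<p\le\ell^{-3}$, and $|\tau|\le p/5$. For an arbitrary vector $a$ on $g$, set $f_a(x):=\langle a|M_\tau^g(x)|a\rangle$. There is $\omega_g\succeq0$, independent of $a$, such that*
$$
\|f_a\|_\star\le\langle a|\omega_g|a\rangle,\qquad
\operatorname{tr}\omega_g\le e^{|g|u},\qquad
u:=\frac p2+\operatorname{Re}\tau+4\ell p^2 .
$$

**Proof.** Write $h:=|g|$, $a_x:=\langle x|a\rangle$, and $\lambda:=\tau/p$. By (D.1),
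$$
f_a(x)=p^{|x|/2}\sum_{S\subseteq g\setminus x}\tau^{|S|}\,\overline{a_{x\cup S}}\,a_S .
$$
Split $f_a=f'+f''$, where $f'$ contains the terms with $|S|\le1$. Then
$$
\|f_a\|_\star\le\|f'\|_2+\|f''\|_2+\sum_{|x|\ge8}|f_a(x)| .
$$
We bound each term by a positive semidefinite quadratic form in $a$, using $hp\le h\sqrt p\le1$ throughout.

*At most one flip.* Define
$$
F_0:=|a_\varnothing|^2,\qquad F_1:=p\sum_{i\in g}|a_{\{i\}}|^2,\qquad F_2:=\sum_{|y|\ge2}|y|\,p^{|y|}|a_y|^2 .
$$
We have $f'(\varnothing)=F_0+\lambda F_1$. Over nonempty $x$, the term with $S=\varnothing$ has squared Euclidean norm at most $F_0(F_1+F_2)$. By Cauchy–Schwarz, the sum of the terms with $|S|=1$ has squared norm at most
$$
|\tau|^2\Big(\sum_i|a_{\{i\}}|^2\Big)\sum_{x\ne\varnothing}p^{|x|}\sum_{i\in g\setminus x}|a_{x\cup\{i\}}|^2=|\lambda|^2F_1F_2 .
$$
Consequently,
$$
\begin{aligned}
\|f'\|_2^2&\le|F_0+\lambda F_1|^2+\Big(\sqrt{F_0(F_1+F_2)}+|\lambda|\sqrt{F_1F_2}\Big)^2\\
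&\le F_0^2+(1+2\operatorname{Re}\lambda)F_0F_1+2F_0F_2+2|\lambda|^2F_1(F_1+F_2).
\end{aligned}
$$
In the second line, we bounded the cross term of the last square by $F_0F_2+|\lambda|^2F_1(F_1+F_2)$.

Let $\theta:=1/2+\operatorname{Re}\lambda\in[3/10,7/10]$. Then $2|\lambda|^2\le2/25\le\theta^2\le2\theta$, and comparing coefficients gives
$$
\|f'\|_2\le F_0+\theta F_1+F_2 .
$$
The trace of this quadratic form is
$$
1+\theta hp+hp\big((1+p)^{h-1}-1\big)\le1+h\Big(\frac p2+\operatorname{Re}\tau\Big)+2(hp)^2 .
$$

*At least two flips.* The term belonging to a fixed $S$ has Euclidean norm
$$
|\tau|^{|S|}|a_S|\Big(\sum_{x\subseteq g\setminus S}p^{|x|}|a_{x\cup S}|^2\Big)^{1/2}
\le|\tau|^{|S|}\sum_{x\subseteq g\setminus S}p^{|x|}|a_{x\cup S}|^2 ,
$$
because the sum includes $|a_S|^2$. The form on the right has trace at most $e|\tau|^{|S|}$. Summing over $|S|\ge2$ bounds $\|f''\|_2$ by a form of trace at most $e(h|\tau|)^2\le(hp)^2$.

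*Large subsets.* For every $x$,
$$
|f_a(x)|\le p^{|x|/2}\sum_{S\subseteq g\setminus x}|\tau|^{|S|}\,\frac{|a_{x\cup S}|^2+|a_S|^2}{2}.
$$
This form has trace at most $p^{|x|/2}(1+|\tau|)^h\le2p^{|x|/2}$. The total trace over $|x|\ge8$ is at most
$$
2\sum_{j\ge8}\frac{(h\sqrt p)^j}{j!}\le h^8p^4\le(hp)^2,
$$
where the last step uses $h^3p\le1$.

Let $\omega_g$ represent the sum of the three forms. Its trace is at most $1+h(p/2+\operatorname{Re}\tau)+4(hp)^2\le e^{hu}$. ∎

### D.2 Random matrix product coefficients

Set
$$
r:=\lceil6m\ell^6\ln(5m)\rceil,\qquad D:=mr .
$$
Let $D_0=D_m=1$ and $D_i=D$ otherwise. For $1\le i\le m$ and $s\in\{0,1\}$, let $A_i^s$ be a $D_i\times D_{i-1}$ matrix. All entries are independent circularly symmetric complex Gaussians, with variance $1/D_i$ in $A_i^s$. Define
$$
\sigma(x):=A_m^{x_m}\cdots A_1^{x_1}.
$$

**Lemma D.2.** *For all $x,y\in\{0,1\}^m$,*
$$
\mathbb E|\sigma(x)|^2=1,\qquad
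\mathbb E\,|\sigma(x)|^2|\sigma(y)|^2\le1+\mathbf 1[x=y]+2(e^{1/r}-1). \tag{D.2}
$$
*With probability at least $1-e^{-r}$, the following holds simultaneously for every partition $\mathcal P$ of $[m]$ into sets of size at most $\ell$ and all functions $f_g$:*
$$
\Big|\sum_x\sigma(x)\prod_{g\in\mathcal P}f_g(x\cap g)\Big|\le7\sqrt r\,\prod_{g\in\mathcal P}\|f_g\|_\star. \tag{D.3}
$$

**Proof.** Apply Wick's formula at each site and sum over the bond indices. For every integer $t\ge1$, this gives
$$
\mathbb E\prod_{j=1}^t\sigma(x^j)\overline{\sigma(y^j)}
=\sum_{\pi_1,\dots,\pi_m\in\mathfrak S_t}
\mathbf 1\big[x_i^j=y_i^{\pi_i(j)}\ \text{for all }i,j\big]
\prod_{i=1}^{m-1}D^{\operatorname{cyc}(\pi_i^{-1}\pi_{i+1})-t}, \tag{D.4}
$$
where $\operatorname{cyc}$ counts cycles. We use the standard identity $\sum_{\pi\in\mathfrak S_t}D^{\operatorname{cyc}(\pi)-t}=\prod_{j=0}^{t-1}(1+j/D)$.

The case $t=1$ gives the first part of (D.2). For $t=2$, the two constant sequences of permutations contribute $1$ and $\mathbf 1[x=y]$. The remaining sequences have total weight $2((1+1/D)^{m-1}-1)$. This gives the second part.

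Fix any function $f$ on $\{0,1\}^m$ with $\|f\|_2=1$, and write $\sigma(f):=\sum_x\sigma(x)f(x)$. For fixed permutations, the constraints in (D.4) define a bijection between the tuples $(x^j)$ and $(y^j)$. By Cauchy–Schwarz, the corresponding sum of $\prod_jf(x^j)\overline{f(y^j)}$ has modulus at most one. Taking $t=r$, we obtain
$$
\mathbb E|\sigma(f)|^{2r}\le r!\,\Big(\prod_{j=0}^{r-1}(1+j/D)\Big)^{m-1}\le r^re^{r/2}.
$$
Markov's inequality now gives
$$
\Pr\big[|\sigma(f)|>e^{5/4}\sqrt r\,\big]\le e^{-2r}. \tag{D.5}
$$

Let $V_g$ be the space of functions supported on subsets of $g$ of size at most seven. Its complex dimension is at most $2|g|^7$. Call a function an *atom* if it is a Euclidean unit vector in $V_g$, or the indicator of one subset of size at least eight. The unit ball of $\|\cdot\|_\star$ is the absolutely convex hull of the atoms. By multilinearity, it suffices to prove (D.3) for atoms.

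The unit sphere of $V_g$ has a $1/(2m)$-net of size at most $(1+4m)^{4|g|^7}$. Together with the indicators, this gives at most $(5m)^{5|g|^7}$ atoms. There are at most $m^m$ partitions, and each satisfies $\sum_g|g|^7\le m\ell^6$. The total number of products of these selected atoms is therefore at most $(5m)^{6m\ell^6}\le e^r$. Each product has Euclidean norm one. By (D.5), with probability at least $1-e^{-r}$, all of them satisfy $|\sigma(f)|\le e^{5/4}\sqrt r$.

On this event, fix a partition and let $\Lambda$ be the supremum of $|\sigma(f)|$ over all products of atoms. Replace the factors by selected atoms one at a time. Each replacement changes $\sigma(f)$ by at most $\Lambda/(2m)$, since the difference is a multiple of an atom with coefficient at most $1/(2m)$. Thus $\Lambda\le e^{5/4}\sqrt r+\Lambda/2$, and $\Lambda\le7\sqrt r$. ∎

### D.3 The full chain

**Proof of Theorem 2.7.** Put $m:=n-1$ and $\eta':=\eta/2$. For a constant $\kappa\in(0,1/2)$ to be chosen in terms of $\eta$, set
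$$
T:=(m/\ell)^{1/3},\qquad p:=\frac{\kappa}{\ell T},\qquad R:=\frac{mp}{5}=\frac{\kappa T^2}{5}.
$$
The assumption $\ell^7\le n$ implies $p\le\ell^{-3}$ and $T\ge n^{2/7}/2$. It also implies $D=O(n^{20/7}\log n)$, so $D\le n^3-1$ for large $n$. All asymptotic estimates below are uniform in $\ell$.

Take $Z$ and $\mu$ from Lemma 2.4 with parameter $\eta'$, and define
$$
G(\zeta):=e^{-\zeta}(1+p)^{-m/2}\sum_x\sigma(x)M^{[m]}_{\zeta/m}(x),\qquad
X_0:=\sum_{\zeta\in Z}\mu_\zeta G(\zeta).
$$

*Trace norm and overlap.* By (D.1),
$$
G(\zeta)=e^{-\zeta}\sum_{S\subseteq[m]}\Big(\frac\zeta m\Big)^{|S|}|b_S\rangle\langle S|,\qquad
|b_S\rangle:=(1+p)^{-m/2}\sum_{x\subseteq[m]\setminus S}\sigma(x)p^{|x|/2}|x\cup S\rangle .
$$
By (D.2), $\mathbb E\|b_S\|_2^2=(1+p)^{-|S|}\le1$. Hence $\mathbb E\|G(\zeta)\|_1\le1$ for real $\zeta\ge0$, and so $\mathbb E\|X_0\|_1\le1$. With probability at least $\eta'/(1+\eta')$, we therefore have $\|X_0\|_1\le1+\eta'$.

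Next, $\|b_\varnothing\|_2^2=\sum_xP(x)|\sigma(x)|^2$ for the probability distribution $P(x):=p^{|x|}(1+p)^{-m}$. Its mean is one. By (D.2), its variance is at most
$$
\sum_xP(x)^2+2(e^{1/r}-1)\le(1+p)^{-m}+2(e^{1/r}-1)=o(1).
$$
For large $n$, we can thus fix $\sigma$ so that (D.3) holds, $\|X_0\|_1\le1+\eta'$, and $\|b_\varnothing\|_2\ge1-\eta'$.

The state $\beta:=b_\varnothing/\|b_\varnothing\|_2$ lies in $\mathsf{MPS}_D$, with site matrices proportional to $p^{s/2}A_i^s$. Since $G(\zeta)|0^m\rangle=e^{-\zeta}|b_\varnothing\rangle$,
$$
\|X_0\|_1\ge\langle\beta|X_0|0^m\rangle\ge(1-\eta')(\tfrac12-\eta')\ge\tfrac14 .
$$
The normalized operator $X:=X_0/\|X_0\|_1$ satisfies
$$
\langle\beta|X|0^m\rangle\ge\frac{1-\eta'}{1+\eta'}\Big(\frac12-\eta'\Big)\ge\frac12-\eta .
$$

*Local norm.* Let $|\zeta|=R$ and $\tau=\zeta/m$, so that $|\tau|=p/5$. A complete outcome of a refined $\ell$-local measurement specifies a partition $\mathcal P$ and a vector $a=\bigotimes_{g\in\mathcal P}a_g$. By (D.3) and Lemma D.1,
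$$
|\langle a|G(\zeta)|a\rangle|\le7\sqrt r\,e^{-\operatorname{Re}\zeta}(1+p)^{-m/2}\prod_{g\in\mathcal P}\langle a_g|\omega_g|a_g\rangle. \tag{D.6}
$$

The partition may depend on the outcome, so we sum by backward induction. We claim that, after any history leaving $j$ qubits unmeasured, the product over the remaining groups sums to at most $e^{ju}$. This is clear for $j=0$. If the next group is $g$, the induction hypothesis bounds the sum by
$$
e^{(j-|g|)u}\sum_{a_g}\langle a_g|\omega_g|a_g\rangle=e^{(j-|g|)u}\operatorname{tr}\omega_g\le e^{ju}.
$$
Thus the products in (D.6) sum to at most $e^{mu}$. For a separable POVM and $\ell=1$, they sum to $\prod_i\operatorname{tr}\omega_{\{i\}}$, and the same bound holds.

Using $\ln(1+p)\ge p-p^2/2$, we obtain in either case
$$
\|G(\zeta)\|_{\mathsf M}\le7\sqrt r\,e^{5m\ell p^2}=7\sqrt r\,e^{5\kappa^2T}.
$$
Lemma 2.4 now gives
$$
\|X\|_{\mathsf M}\le28\sqrt r\,\exp\!\Big(\big(5\kappa^2-c_{\eta'}\sqrt{\kappa/5}\,\big)T\Big).
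$$
Choose $\kappa$ so that the coefficient of $T$ is negative. The prefactor is polynomial in $n$, while $T\ge n^{2/7}/2$. For large $n$, the right side is therefore at most $\exp(-c(n/\ell)^{1/3})$. ∎

## E Further Consequences

We use the states $\rho_\pm$, $\bar\rho$, and $\psi_\pm$ from Appendix B.

**Proof of Corollary 2.8.** For part 1, compare $\rho_+$ with $\bar\rho$. By (2.2), their optimal scores are at least $1/2-\eta$ and at most $(1+\nu)/4$, respectively. Also $\|\rho_+-\bar\rho\|_{\mathsf M}\le2\nu$.

For part 2, take $\psi=\psi_+$ and compare $\rho_+$ with $\rho_-$. The first two bounds of (2.2) imply $\langle\psi_+|\rho_-|\psi_+\rangle\le\eta+\nu/2$. In both parts, the coupling argument of Appendix B shows that $\Omega(1/\nu)$ copies are needed.

For part 3, construct the pair with a parameter $\eta_0$ much smaller than $\gamma$, and set
$$
\rho'_\pm:=(1-\gamma)|0^n\rangle\langle0^n|+\gamma\rho_\pm .
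$$
Their average has operator norm at most $B:=1-\gamma+\gamma(1+\nu)/4$.

Let $v_0=|0\rangle|0^m\rangle$ and $v_1=|1\rangle|\beta\rangle$, padded with zeros to length $n$. On their span, $\rho_\pm$ has off-diagonal entries $\pm\xi/2$, where $\xi=\langle\beta|X|0^m\rangle\ge1/2-\eta_0$. Its diagonal entries agree with those of $\bar\rho$, so each is at most $(1+\nu)/4$. By positivity, they sum to at least $\xi$. Each is therefore at least $1/4-\eta_0-\nu/4$.

Choose $\vartheta\in(0,\pi/2)$ with $\tan\vartheta=\gamma/4$. The states $\cos\vartheta\,v_0\pm\sin\vartheta\,v_1$ belong to the model class, and their scores on $\rho'_\pm$ exceed $B$ by at least
$$
\frac\gamma2\sin\vartheta\cos\vartheta-\sin^2\vartheta-\gamma(2\eta_0+\nu)
=\frac{\gamma^2}{16+\gamma^2}-\gamma(2\eta_0+\nu).
$$
For small $\eta_0$ and large $n$, this is greater than $\gamma^2/20$. No output succeeds on both inputs, and $\|\rho'_+-\rho'_-\|_{\mathsf M}\le4\nu$. The coupling argument applies again. ∎

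**Proof of Corollary 2.9.** For part 1, construct the bond-three pair on $\lfloor n/t\rfloor$ qubits with a small parameter $\eta_0$. For $s\in\{+,-\}^t$, let $\rho_s:=\rho_{s_1}\otimes\cdots\otimes\rho_{s_t}$, padded with zeros. Concatenation does not increase bond dimension, so $\mathsf{OPT}_3(\rho_s)\ge(1/2-\eta_0)^t$.

Contracting a separable POVM with any state on a subset of the qubits leaves a separable POVM. Replacing one factor at a time therefore gives $\|\rho_s-\bar\rho^{\otimes t}\|_{\mathsf{Sep}}\le2t\nu$. After $N$ copies, the learner's output distribution is within total variation distance $Nt\nu$ of one that does not depend on $s$. Its expected score is thus at most
$$
\|\bar\rho\|_\infty^t+Nt\nu\le\Big(\frac{1+\nu}4\Big)^t+Nt\nu .
$$
The claim follows by taking $\eta_0$ small and $N\le\nu^{-1/2}$.

For part 2, place the qubits of the hard pair at positions $\ell,2\ell,\dots$, and put $|0\rangle$ elsewhere. Bond dimensions are unchanged. Every interval of length at most $\ell$ contains at most one qubit of the pair. Contracting an allowed POVM with the added zeros therefore gives a separable POVM on $\lfloor n/\ell\rfloor$ qubits, and the argument of Proposition 2.3 applies. ∎
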